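# Pointwise feedback is near-optimal among positive preconditioners for optimal control with M-matrix constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback transformation can lower the condition number of a linear-quadratic optimal control problem by orders of magnitude. We ask how good the best inexpensive feedback is and how it can be found. We consider discretized problems in which the state operator is an M-matrix, each control acts on one node, and the Gram matrix of the observation is entrywise nonnegative. A preconditioner is called positive if it turns nonnegative state residuals into nonnegative state corrections. This class contains every feedback with an order-preserving closed loop, however nonlocal. We prove that a diagonal feedback comes within a factor 9 of the best positive preconditioner. Both optimal condition numbers are equivalent to the cost of majorizing trajectories by a nonnegative trajectory. A randomized algorithm attains the factor 36, and the number of exact closed-loop solves it needs is the square root of the optimal condition number times logarithmic factors. We apply the results to elliptic boundary control on a square and to diffusion equations observed at separated times.

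## 1. Introduction

Krylov methods for PDE-constrained optimal control spend most of their time in state and adjoint solves, and a condition number governs how many of these are needed. We study the discretized optimal control problem

$$
\min_{x,u}\ \tfrac12\|\mathcal Cx-y_{\rm ref}\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad \mathcal Ax-\mathcal Bu=f. \tag{1}
$$

Here $x\in\mathbb R^n$ collects the values on a spatial or space-time grid, $\alpha>0$, and all norms are Euclidean. Eliminating the state gives a linear system with the reduced Hessian

$$
\mathcal M=(\mathcal C\mathcal A^{-1}\mathcal B)^\top\mathcal C\mathcal A^{-1}\mathcal B+\alpha I .
$$

Preuster, Schiela, Schaller and Stoll [11] precondition (1) by the substitution $u=\mathcal Kx+v$, which replaces $\mathcal A$ by $\mathcal A-\mathcal B\mathcal K$. For feedbacks with $\|\mathcal Kx\|\le\delta_{\mathcal K}\|\mathcal Cx\|$ they bound the new condition number from above. In two examples they minimize this bound over multiples of the identity.

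This leaves a design problem. The cheapest feedbacks are the *pointwise* ones, $u_i=-k_ix_i+v_i$ with gains $k_i\ge0$ at the controlled nodes. They only add a reaction or Robin term to the PDE. Denote their condition number by $\kappa(k)$ and set $\kappa_{\rm pw}=\inf_k\kappa(k)$. What determines $\kappa_{\rm pw}$? Would a more elaborate feedback do better? Can good gains be found without more work than they save?

We answer these questions up to absolute constants, and up to logarithms in the work, in the following setting.

**Assumption 1.1.**

1. $\mathcal A$ is a nonsingular M-matrix: its off-diagonal entries are nonpositive and $\mathcal A^{-1}\ge0$ entrywise.
2. The columns of $\mathcal B$ are distinct standard unit vectors.
3. $\mathcal C^\top\mathcal C\ge0$ entrywise.
4. $\mathcal A^{-1}\mathcal B$ has no zero row.

This covers monotone discretizations of scalar elliptic and parabolic equations, with lumped control on any set of interior or boundary nodes. Rough or time-dependent coefficients, upwinded convection and unstable evolutions are allowed. Positive weights in $\mathcal B$ are removed by scaling the equations. Condition 4 is harmless, since nodes that no control influences can be deleted.

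We compare pointwise feedbacks with a much larger class. A symmetric positive definite preconditioner $\mathcal N\approx\mathcal M^{-1}$ is called *positive* if

$$
\mathcal G=\mathcal A^{-1}\mathcal B\,\mathcal N\,\mathcal B^\top\mathcal A^{-\top}\ge0\quad\text{entrywise}.
$$

Let $\kappa_+$ be the infimum of $\lambda_{\max}(\mathcal N\mathcal M)/\lambda_{\min}(\mathcal N\mathcal M)$ over this class. Every feedback with $(\mathcal A-\mathcal B\mathcal K)^{-1}\mathcal B\ge0$ defines a positive preconditioner. Such a feedback may be dense, have memory, or anticipate the future.

The quantity that governs both infima involves no preconditioner. Define the space of *trajectories* and their cost by

$$
\mathcal Z=\operatorname{ran}(\mathcal A^{-1}\mathcal B),\qquad q(x)=\|\mathcal Ax\|^2+x^\top Qx,\qquad Q=\alpha^{-1}\mathcal C^\top\mathcal C .
$$

For a matrix $X$ with columns $x_j\in\mathcal Z$, let $q(X)=\sum_jq(x_j)$, and let $|X|\in\mathbb R^n$ be the vector of Euclidean row norms. The *domination constant* $\Gamma$ is the least number such that every such $X$ admits

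$$
z\in\mathcal Z\quad\text{with}\quad z\ge|X|\quad\text{and}\quad q(z)\le\Gamma\,q(X). \tag{2}
$$

**Theorem 1.2.** *Under Assumption 1.1,*

$$
1\le\Gamma\le\kappa_+\le\kappa_{\rm pw}\le\bigl(1+2\sqrt\Gamma\bigr)^2\le9\,\Gamma .
$$

Thus a family of problems satisfying Assumption 1.1 has a parameter-robust positive preconditioner if and only if it has a parameter-robust pointwise feedback. Both hold exactly when $\Gamma$ stays bounded. The factor 9 does not depend on the mesh, the horizon, $\alpha$, the coefficients, or the control and observation sets. The proof also yields a convex program for the gains.

Near-optimal gains can be computed from state and adjoint solves. By a *solve* we mean the exact solution of a system with $\mathcal A-\mathcal B\mathcal K$ or its transpose, for a pointwise feedback $\mathcal K$. With each solve we allow a bounded number of vector operations and of products with $\mathcal A$, $\mathcal C$ and their transposes.

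**Theorem 1.3.** *Let Assumption 1.1 hold. Let $\delta\in(0,1)$ and $\Theta\ge2+n+\|\mathcal A\|+\|\mathcal A^{-1}\|+\|Q\|$ be given. There is a randomized algorithm, requiring no knowledge of $\kappa_+$, which with probability at least $1-\delta$ returns gains with $\kappa(k)\le36\,\kappa_+$ after*

$$
O\Bigl(\sqrt{\kappa_+}\ \log\Theta\ \log^3\frac{2n\log\Theta}{\delta}\Bigr)
$$

*solves. The implied constant is absolute.*

Conjugate gradients then reduce the energy error by a factor $\tau$ in $O(\sqrt{\kappa_+}\log(2/\tau))$ further solves. Up to logarithms, this is the iteration bound one would have if the best positive preconditioner were supplied for free. Theorem 1.3 is a complexity statement: its implied constant is large, and $\log\Theta$ can grow linearly with the horizon for unstable evolutions. We do not claim that the factors 9 and 36 are sharp.

**Earlier work.** For $\mathcal B=\mathcal C=I$ and symmetric positive definite $\mathcal A$, the constant gain $\alpha^{-1/2}$ corresponds to the matching preconditioner of Pearson and Wathen [9], with condition number at most 2. Variants for active sets are studied in [10]. Robust preconditioners for limited observation that solve with the squared state operator are given in [1, 7]. These works analyze specific choices and do not compare them with an optimum.

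Optimal diagonal scaling goes back to van der Sluis [15]. A scaling within a constant factor of the optimal condition number $\kappa_*$ can be found with $\widetilde O(\kappa_*^{3/2})$ matrix-vector products [5]. There the preconditioner is linear in the design variables, whereas ours is quadratic in the gains.

For positive systems, diagonal storage functions make structured $H_\infty$ synthesis convex [12, 14], and closed-loop norms are convex in diagonal gains [3]. Those results concern the norm of a nonnegative operator. A condition number also involves a smallest eigenvalue, which typically belongs to a sign-changing trajectory. We use the diagonal Riccati inequalities of that literature. To our knowledge, their connection with (2) and the resulting optimality guarantees are new.

## 2. Positive preconditioners for the reduced problem

This section identifies feedback transformations with preconditioners and proves the lower bounds in Theorem 1.2.

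### 2.1. Feedback transformations as preconditioners

Products, quotients, powers and inequalities of vectors are taken entrywise, and $x_\pm=\max\{\pm x,0\}$. The symbol $\preceq$ denotes the semidefinite order. Let $\chi$ be the indicator vector of the controlled nodes. We identify the control space with $\mathcal U=\{u\in\mathbb R^n:u=\chi u\}$, so that $\mathcal Z=\{x:\mathcal Ax\in\mathcal U\}$. By Assumption 1.1, the trajectory $z_0=\mathcal A^{-1}\chi$ is strictly positive.

Suppose that $\widetilde{\mathcal A}=\mathcal A-\mathcal B\mathcal K$ is invertible. On trajectories, the substitution $u=\mathcal Kx+v$ reads $u=Tv$ with the invertible matrix $T=I+\mathcal K\widetilde{\mathcal A}^{-1}\mathcal B$. The transformed Hessian $T^\top\mathcal MT$ has the same eigenvalues as $\mathcal N\mathcal M$ with $\mathcal N=TT^\top$. Since $\mathcal A^{-1}\mathcal BT=\widetilde{\mathcal A}^{-1}\mathcal B$, this preconditioner is positive whenever $\widetilde{\mathcal A}^{-1}\mathcal B\ge0$.

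A *gain* is a vector $k\in\mathcal U$ with $k\ge0$. Its closed-loop matrix $\mathcal A_k=\mathcal A+\operatorname{diag}k$ is again a nonsingular M-matrix [2, Ch. 6]. Hence $\kappa_+\le\kappa_{\rm pw}$, and the resolvent identity gives

$$
0\le\mathcal A_{k'}^{-1}\le\mathcal A_k^{-1}\qquad\text{for gains }k'\ge k. \tag{3}
$$

The matrix $\mathcal A_k$ maps $\mathcal Z$ onto $\mathcal U$, and $\kappa(k)$ is the least ratio $c_2/c_1$ such that

$$
c_1\|\mathcal A_kx\|^2\le q(x)\le c_2\|\mathcal A_kx\|^2\qquad\text{for all }x\in\mathcal Z.
$$

The same number governs projected conjugate gradients for the transformed optimality system [11, Sec. 3.2].

### 2.2. A lower bound for all positive preconditioners

**Proposition 2.1.** *Under Assumption 1.1, $1\le\Gamma\le\kappa_+$.*

*Proof.* Let $\mathcal N$ be positive and $F=\mathcal A^{-1}\mathcal B\mathcal N^{1/2}$, so that $FF^\top=\mathcal G\ge0$. Let $c_1,c_2$ be the best constants in $c_1\|v\|^2\le q(Fv)\le c_2\|v\|^2$. Then $c_2/c_1$ is the condition number of $\mathcal N\mathcal M$.

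A matrix with columns in $\mathcal Z$ has the form $X=FV$, and $\rho=\|V\|_F$ satisfies $c_1\rho^2\le q(X)$. Write $X=\operatorname{diag}(|X|)\Sigma$, where each row of $\Sigma$ has length one or zero. For $g\ge0$,

$$
\langle g,|X|\rangle=\operatorname{tr}\bigl(\Sigma^\top\operatorname{diag}(g)FV\bigr)
\le\rho\Bigl(\sum_{i,j}g_ig_j\,\mathcal G_{ij}\,(\Sigma\Sigma^\top)_{ij}\Bigr)^{1/2}\le\rho\,\|F^\top g\|.
$$

The last step uses $\mathcal G_{ij}\ge0$ and $(\Sigma\Sigma^\top)_{ij}\le1$.

The closed convex set $\{Fv:\|v\|\le\rho\}-\mathbb R^n_+$ has support function $\rho\|F^\top g\|$ for $g\ge0$ and $+\infty$ otherwise. It therefore contains $|X|$. This gives $z=Fv\ge|X|$ with $q(z)\le c_2\rho^2\le(c_2/c_1)\,q(X)$, so $\Gamma\le\kappa_+$.

If $\Gamma<1$, repeated use of (2) from a nonzero $x\in\mathcal Z$ would give $|x|\le z_1\le z_2\le\cdots$ with $q(z_j)\to0$. This is impossible because $q$ is positive definite. ∎

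### 2.3. Two illustrative examples

The sign condition on the observation cannot be dropped. Take $n=2$, $\mathcal A=\mathcal B=I$ and $x^\top Qx=\beta(x_1-x_2)^2$ with $\beta>0$. Then $(I+Q)^{-1}\ge0$, so $\kappa_+=1$. The vectors $(1,1)$ and $(1,-1)$ have the same value of $\|\mathcal A_kx\|$ for every gain, so $\kappa_{\rm pw}\ge1+2\beta$.

It also matters that gains may act at unobserved nodes. Consider the scalar system $x^s=x^{s-1}+u^s$ with $x^0=0$, $N\ge3$ steps and $q(x)=\|u\|^2+(x^N)^2$. A causal feedback with $\|\mathcal Kx\|\le\delta_{\mathcal K}\|\mathcal Cx\|$ can act only in the last step. The choice $v=(1,\dots,1,0)$ gives $x^{N-1}=N-1$, and hence $q(x)/\|v\|^2\ge(N+1)/2$. Trajectories with $x^{N-1}=x^N=0$ have ratio 1. Every such feedback with invertible closed loop thus has condition number at least $(N+1)/2$. Proposition 4.2 below shows that $\kappa_{\rm pw}$ is bounded independently of $N$.

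## 3. Design of the pointwise feedback

Assumption 1.1 is in force throughout this section. We first construct a feedback adapted to one positive trajectory. A minimax argument then gives a feedback that is good for all trajectories at once.

### 3.1. Diagonal Riccati inequalities

We call a gain *admissible* if $q(x)\le\|\mathcal A_kx\|^2$ on $\mathcal Z$, and measure its size by

$$
\mu(k)=\max_{0\ne x\in\mathcal Z}\frac{\|kx\|^2}{q(x)} .
$$

Since $\|\mathcal Ax\|^2\le q(x)$, an admissible gain satisfies

$$
\|kx\|\le2\|\mathcal A_kx\|,\qquad q(x)\le\|\mathcal A_kx\|^2\le\bigl(1+\sqrt{\mu(k)}\bigr)^2q(x)\qquad(x\in\mathcal Z). \tag{4}
$$

In particular, $\kappa(k)\le(1+\sqrt{\mu(k)})^2$. For $p\in\mathbb R^n$ and $P=\operatorname{diag}p$, set

$$
\mathcal R(p)=\mathcal A^\top P+P\mathcal A+\operatorname{diag}(\chi p^2)-Q,\qquad\mathcal F=\{p>0:\mathcal R(p)\succeq0\}.
$$

The following facts are standard in Riccati theory and in the theory of positive systems.

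**Lemma 3.1.**

1. *If $p\in\mathcal F$, then $k=\chi p$ is admissible.*
2. *The set $\{1/p:p\in\mathcal F\}$ is convex.*
3. *A symmetric matrix $R$ with nonpositive off-diagonal entries is positive semidefinite if $Rz\ge0$ for some $z>0$. This criterion applies to $\mathcal R(p)$ for every $p>0$.*

*Proof.* For $x\in\mathcal Z$ we have $\langle\mathcal Ax,px\rangle=\langle\mathcal Ax,kx\rangle$. Hence

$$
\|\mathcal A_kx\|^2=q(x)+x^\top\mathcal R(p)x, \tag{5}
$$

which gives the first claim. With $Y=P^{-1}$, the matrix

$$
Y\mathcal R(p)Y=Y\mathcal A^\top+\mathcal AY+\operatorname{diag}\chi-YQY
$$

is concave in $Y$ in the semidefinite order. This gives the second claim. The third follows from

$$
x^\top Rx=\sum_i\frac{(Rz)_i}{z_i}x_i^2+\frac12\sum_{i\ne j}(-R_{ij})z_iz_j\Bigl(\frac{x_i}{z_i}-\frac{x_j}{z_j}\Bigr)^2
$$

and the signs of the entries of $\mathcal A$ and $Q$. ∎

The next result shows that an admissible gain can be made almost exact on any prescribed positive trajectory. The idea is related to the row-sum criterion for modified incomplete factorizations [4].

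**Proposition 3.2.** *Let $z\in\mathcal Z$ with $z>0$, and let $\varepsilon>0$. There is $p\in\mathcal F$ such that $k=\chi p$ satisfies*

$$
\|\mathcal A_kz\|^2=q(z)+\varepsilon,\qquad\text{and hence}\qquad\|kz\|^2\le4\bigl(q(z)+\varepsilon\bigr).
$$

*Proof.* Let $u=\mathcal Az$ and $\theta=\varepsilon/\langle\mathbf 1,z\rangle$. In the variable $\lambda=pz$,

$$
\mathcal R(p)z=\mathcal A^\top\lambda+\frac{u\lambda+\chi\lambda^2}{z}-Qz. \tag{6}
$$

Let $\Psi(\lambda)$ be the right-hand side minus $\theta\mathbf 1$. Then $\Psi(0)<0$. Put $\bar\lambda=t\mathcal A^{-\top}\mathbf 1$, with $t$ so large that $\bar\lambda\ge|u|$ and $t\mathbf 1\ge Qz+\theta\mathbf 1$. Then $\Psi(\bar\lambda)\ge0$.

For small $\tau>0$, the map $\lambda\mapsto\lambda-\tau\Psi(\lambda)$ has an entrywise nonnegative Jacobian on the box $[0,\bar\lambda]$. It is therefore order-preserving and maps the box into itself. Its iterates from $0$ increase to a zero $\lambda$ of $\Psi$. If $\lambda_i=0$, then $\Psi_i(\lambda)\le-\theta$, so in fact $\lambda>0$.

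Thus $p=\lambda/z$ satisfies $\mathcal R(p)z=\theta\mathbf 1$. Lemma 3.1 gives $p\in\mathcal F$, and the claims follow from (5) and (4). ∎

### 3.2. Optimization of the condition number

**Proposition 3.3.** *We have $\inf_{p\in\mathcal F}\mu(\chi p)\le4\Gamma$. Moreover, there is an admissible gain $k_*$ with $\mu(k_*)\le4\Gamma$.*

*Proof.* The set

$$
\mathcal D=\{w\in\mathbb R^n:\ w\ge\chi p^2\text{ for some }p\in\mathcal F\}
$$

is nonempty by Proposition 3.2. It is convex by Lemma 3.1 and the convexity of $y\mapsto y^{-2}$.

Let the columns of $Z$ be a $q$-orthonormal basis of $\mathcal Z$. Let $\mathcal S$ be the set of positive semidefinite matrices of order $\dim\mathcal Z$ with trace one. For a bilinear function on two convex sets, one of which is compact, infimum and supremum may be exchanged [13]. Therefore

$$
\inf_{p\in\mathcal F}\mu(\chi p)=\inf_{w\in\mathcal D}\max_{S\in\mathcal S}\operatorname{tr}\bigl(SZ^\top\operatorname{diag}(w)Z\bigr)=\sup_{S\in\mathcal S}\inf_{w\in\mathcal D}\bigl\langle w,|ZS^{1/2}|^2\bigr\rangle .
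$$

Fix $S\in\mathcal S$ and $\varepsilon>0$. The matrix $X=ZS^{1/2}$ has $q(X)=1$. Take $z$ from (2) and add a small multiple of $z_0$. We obtain $z\in\mathcal Z$ with $z>0$, $z\ge|X|$ and $q(z)\le\Gamma+\varepsilon$. Proposition 3.2 provides $p\in\mathcal F$ with

$$
\langle\chi p^2,|X|^2\rangle\le\|\chi pz\|^2\le4(\Gamma+2\varepsilon).
$$

This proves the first claim.

Along a minimizing sequence, $\|\chi pz_0\|$ is bounded. Since $z_0>0$, a subsequence of the gains converges to some $k_*$. Admissibility and the bound on $\mu$ pass to the limit. ∎

*Proof of Theorem 1.2.* Section 2 gives $1\le\Gamma\le\kappa_+\le\kappa_{\rm pw}$. Proposition 3.3 and (4) give $\kappa(k_*)\le(1+2\sqrt\Gamma)^2\le9\Gamma$. ∎

**Remark 3.4.** The minimization in Proposition 3.3 is a convex program in $y=1/p>0$ and $s\in\mathbb R$. With $Y=\operatorname{diag}y$, it reads

$$
\min\ s\quad\text{s.t.}\quad
\begin{bmatrix}Y\mathcal A^\top+\mathcal AY+\mathcal B\mathcal B^\top&Y\mathcal C^\top\\ \mathcal CY&\alpha I\end{bmatrix}\succeq0,\qquad Z^\top\operatorname{diag}(\chi y^{-2})Z\preceq sI .
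$$

Each feasible point gives a gain $\chi/y$ with condition number at most $(1+\sqrt s)^2$. The optimal value $s_*$ certifies that no positive preconditioner does better than $s_*/4$.

**Remark 3.5.** For $\mathcal B=I$, Theorem 1.2 is a statement about matching preconditioners. Suppose that some entrywise nonnegative, symmetric positive definite approximate inverse of $\mathcal A^\top\mathcal A+Q$ gives condition number $\kappa$. Then there is a diagonal matrix $D\ge0$ with

$$
\mathcal A^\top\mathcal A+Q\preceq(\mathcal A+D)^\top(\mathcal A+D)\preceq9\kappa\,(\mathcal A^\top\mathcal A+Q).
$$

By transposition, this also applies to the Schur complement $\mathcal A\mathcal A^\top+\alpha^{-1}\mathcal B\mathcal B^\top$ of problems with full observation.

### 3.3. Computation by closed-loop solves

Solving the convex program by a general method would cost far more than solving (1). Instead, we let the current feedback precondition the search for a better one. The following result is proved in Appendix A.

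**Proposition 3.6.** *Let $p\in\mathcal F$, a number $\Lambda\ge\max\{1,\mu(\chi p)\}$ and $\delta'\in(0,1)$ be given. There is a randomized iteration with the following properties.*

1. *Each pass costs $O(\sqrt\Lambda\log^2(2n/\delta'))$ solves and, conditionally on the past, succeeds with probability at least $1-\delta'$.*
2. *If all passes succeed, the iteration returns $\tilde p\in\mathcal F$ and a number $\Lambda'$ with*
$$
\max\{1,\mu(\chi\tilde p)\}\le\Lambda'\le\min\{25\Gamma,\tfrac32\Lambda\},
$$
*after $O(\log(2n)\log(2\Lambda/\Lambda'))$ passes.*

An arbitrary starting point may have $\Lambda\gg\Gamma$. As in [5], we avoid this by a homotopy. It has to be chosen so that the domination constant stays small along the way. Put

$$
e=\mathcal A^{-1}\mathbf 1,\qquad d=\frac{\mathcal A^{-\top}(Qe+\mathbf 1)}{e},\qquad D=\operatorname{diag}d.
$$

Then $(\mathcal A^\top D+D\mathcal A-Q)e=\mathbf 1+d>0$, so Lemma 3.1 gives

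$$
\mathcal A^\top D+D\mathcal A\succeq Q\succeq0. \tag{7}
$$

For $t\ge0$ let $q_t(x)=q(x)+t^2\|\chi dx\|^2$. This appends diagonal rows to $\mathcal C$ and preserves Assumption 1.1. We write $\mathcal F_t$, $\mu_t$ and $\Gamma_t$ for the corresponding objects.

**Lemma 3.7.** *For all $t\ge0$, $\Gamma_t\le180\,\Gamma$.*

*Proof.* Let $k=k_*+t\chi d$ with $k_*$ from Proposition 3.3. Let $x\in\mathcal Z$ and $v=\mathcal A_kx$.

By (3), $|x|\le\mathcal A_{k_*}^{-1}|v|$. Since $Q\ge0$ entrywise, (4) gives $x^\top Qx\le\|v\|^2$ and $\|k_*x\|\le2\|v\|$.

Likewise $|x|\le x':=\mathcal A_{t\chi d}^{-1}|v|$. By (7), $\langle\mathcal Ax',\chi dx'\rangle=\langle\mathcal Ax',dx'\rangle\ge0$. Hence $t\|\chi dx\|\le t\|\chi dx'\|\le\|v\|$.

It follows that $\|\mathcal Ax\|\le4\|v\|$ and $q_t(x)\le18\|v\|^2$. Conversely,

$$
\|v\|\le3\sqrt{\Gamma q(x)}+t\|\chi dx\|\le\sqrt{10\,\Gamma q_t(x)} .
$$

Thus $k$ has condition number at most $180\Gamma$ for the cost $q_t$, and Proposition 2.1 applies. ∎

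*Proof of Theorem 1.3.* By (7), $d\in\mathcal F_1$, and clearly $\mu_1(\chi d)\le1$. From $\mathcal A_{ii}e_i\ge1$ we get $e_i\ge1/\Theta$, and then $\|d\|_\infty\le\Theta^6$. Hence $q_t\le2q$ for $t\le\Theta^{-7}$.

Let $t$ run through $\frac12,\frac14,\dots$ until $t\le\Theta^{-7}$, and finish with $t=0$. There are $O(\log\Theta)$ stages. From one value of $t$ to the next, $\mathcal F_t$ grows and $q_t$ decreases by a factor of at most 4. We may therefore apply Proposition 3.6 at each stage. The first input is $p=d$ with $\Lambda_1=4$. Each later input is the preceding output, with $\Lambda_{i+1}=4\Lambda_i'$.

Suppose that all passes succeed. Lemma 3.7 gives $\Lambda_i=O(\Gamma)$ for all $i$. Since $\Lambda_i\ge4=\Lambda_1$, telescoping yields

$$
\sum_i\log(2\Lambda_i/\Lambda_i')=\sum_i\log(8\Lambda_i/\Lambda_{i+1})=O(\log\Theta).
$$

The total number of passes is thus at most $N_0=O(\log(2n)\log\Theta)$. With $\delta'=\delta/N_0$, the probability of a failure among the first $N_0$ passes is at most $\delta$. The stated number of solves follows from $\Gamma\le\kappa_+$.

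The last stage returns an admissible gain with $\mu(k)\le25\Gamma$. By (4), $\kappa(k)\le(1+5\sqrt\Gamma)^2\le36\,\kappa_+$. ∎

## 4. Applications

By Theorem 1.2, robustness can be proved or disproved by estimating $\Gamma$, without constructing a feedback. We do this for an elliptic problem in Subsection 4.1 and a parabolic problem in Subsection 4.2.

Both use two consequences of the triangle and Cauchy–Schwarz inequalities. If $H\ge0$ entrywise and $R$ is symmetric with nonpositive off-diagonal entries, then

$$
|HX|\le H|X|,\qquad|X|^\top R\,|X|\le\operatorname{tr}(X^\top RX). \tag{8}
$$

The symbols $\simeq$ and $\gtrsim$ hide absolute constants.

### 4.1. Elliptic PDEs

Consider $-\Delta x+x=0$ on the unit square, with Neumann control on the bottom side and homogeneous Neumann conditions elsewhere. We use the cell-centred grid of width $h=1/N$, $N\ge2$. Let $L$ be the one-dimensional Neumann difference matrix for $-d^2/dr^2$. Then

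$$
\mathcal A=h(L\otimes I+I\otimes L+I),
$$

and the controlled nodes form the bottom row. A pointwise feedback is a Robin coefficient.

**Proposition 4.1.** *For this discretization the following hold.*

1. *If $Q$ is any nonnegative diagonal matrix supported on the bottom row, then $\kappa_{\rm pw}$ is bounded by an absolute constant.*
2. *For distributed observation, $\mathcal C=\sqrt h\,I$, and $0<\alpha\le1$,*
$$
\kappa_+\simeq\kappa_{\rm pw}\simeq\min\{\alpha^{-1/3},h^{-1}\}.
$$

*Proof.* The matrix $L$ has orthonormal cosine eigenvectors $\phi_0,\dots,\phi_{N-1}$, with $\phi_0=\sqrt h\,\mathbf 1$ and $\|\phi_j\|_\infty\le\sqrt{2h}$. The eigenvalues of $I+L$ are

$$
\omega_j^2=1+4h^{-2}\sin^2(\pi jh/2)\simeq(1+j)^2.
$$

The trajectory with bottom row $\phi_j$ has $l$-th row $c_l\phi_j$, where

$$
c_l=\frac{\cosh(\theta(N+\frac12-l))}{\cosh(\theta(N-\frac12))}\simeq e^{-\theta(l-1)},\qquad2\sinh\tfrac\theta2=h\omega_j .
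$$

Since $h\le h\omega_j\le\sqrt5$, we have $\theta\simeq h\omega_j$ and $h\sum_lc_l\simeq h\sum_lc_l^2\simeq\omega_j^{-1}$. Summing the state equation over $l$ shows that the control is $h\omega_j^2(\sum_lc_l)\phi_j$. A trajectory with bottom row $y=\sum_j\hat y_j\phi_j$ therefore satisfies

$$
\|\mathcal Ax\|^2\simeq\sum_j\omega_j^2\hat y_j^2=y^\top(I+L)y,\qquad h\|x\|^2\simeq\sum_j\omega_j^{-1}\hat y_j^2. \tag{9}
$$

For the first claim, let $z$ be the trajectory that equals $|X|$ on the bottom row. The extension from the bottom row is a nonnegative matrix, because principal submatrices of $\mathcal A$ are nonsingular M-matrices. By (8), $z\ge|X|$. The observation costs of $z$ and $X$ agree, and (8) and (9) give $\|\mathcal AX\|_F^2\gtrsim\|\mathcal Az\|^2$. Hence $\Gamma$ is bounded by an absolute constant.

For the second claim, let $\omega_*=\min\{\alpha^{-1/3},N\}$ and choose $j$ with $\omega_j\simeq\omega_*$. The trajectory $x$ with bottom row $\phi_j$ has $q(x)\simeq(\alpha\omega_*)^{-1}$. For any trajectory $z\ge|x|$, the coefficient of $\phi_0$ in the bottom row is at least $\langle|\phi_j|,\phi_0\rangle\ge2^{-1/2}$. Thus $q(z)\gtrsim\alpha^{-1}$, and $\Gamma\gtrsim\omega_*$.

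Conversely, take the constant gain $k=(\alpha\omega_*)^{-1/2}$. On mode $j$,

$$
\frac{q(x)}{\|\mathcal A_kx\|^2}\simeq\frac{\omega_j^2+k^2\omega_*/\omega_j}{\omega_j^2+k^2}\le\omega_* .
$$

The fraction is at least $\frac13$ if $\omega_j\le3\omega_*$. Otherwise $\omega_*=\alpha^{-1/3}=k<\omega_j$, and it is at least $\frac12$. ∎

In the first case, every placement and weighting of sensors on the controlled side admits a robust Robin feedback. In the second case, a constant coefficient already has the optimal order, and no positive preconditioner for $\mathcal M$ is robust in both $\alpha$ and $h$.

### 4.2. Parabolic PDEs

We now consider diffusion with distributed control, discretized by the splitting scheme

$$
x^s=Hx^{s-1}+u^s,\qquad s=1,\dots,N,\qquad x^0=0. \tag{10}
$$

We assume that $H$ is symmetric, entrywise nonnegative and satisfies $0\preceq H\preceq I$. Examples are $H=(I+\tau L)^{-1}$ and $H=e^{-\tau L}$, where $L$ is any symmetric positive semidefinite matrix with nonpositive off-diagonal entries. There is no restriction on the contrast of the diffusion coefficient.

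The state is observed at times $1\le s_1<\dots<s_m\le N$, on arbitrary sets and with arbitrary weights. Put $s_0=0$ and $\rho=\max_j\|H\|^{s_j-s_{j-1}}$.

**Proposition 4.2.** *For (10) and any nonnegative diagonal $Q$ supported on the observation times,*

$$
\kappa_{\rm pw}\le576\,\bigl(1+\min\{m,(1-\rho)^{-2}\}\bigr),
$$

*where $(1-\rho)^{-2}=\infty$ if $\rho=1$.*

*Proof.* We majorize forward and backward in time and blend the two majorants. Norms of matrix-valued states and controls are Frobenius norms.

For any sequence $X^s$, put $U^s=X^s-HX^{s-1}$ and $\widetilde U^s=X^{s-1}-HX^s$. Let $\mathcal E(Y)=\operatorname{tr}(Y^\top(I-H^2)Y)\ge0$. Expanding gives

$$
\|U^s\|^2-\|\widetilde U^s\|^2=\mathcal E(X^s)-\mathcal E(X^{s-1}),\qquad U^s-\widetilde U^s=(I+H)(X^s-X^{s-1}).
$$

Summing over a block $a<s\le b$, we obtain

$$
W(X):=\mathcal E(X^a)+\sum_s\|U^s\|^2=\mathcal E(X^b)+\sum_s\|\widetilde U^s\|^2,\qquad\sum_s\|X^s-X^{s-1}\|^2\le4W(X). \tag{11}
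$$

Let the columns of $X$ be trajectories, and let $(a,b)=(s_{j-1},s_j)$. On this block define

$$
f^a=|X^a|,\quad f^s=Hf^{s-1}+|U^s|,\qquad g^b=|X^b|,\quad g^{s-1}=Hg^s+|\widetilde U^s| .
$$

By (8), both sequences majorize $|X|$, and $W(f),W(g)\le W:=W(X)$. The last estimate in (11), applied to $g$, $X$ and $f$, gives

$$
\|g^s-f^s\|\le\|g^s-g^b\|+\|X^b-X^a\|+\|f^a-f^s\|\le6\sqrt{(b-a)W}.
$$

Set $z^s=(1-\theta_s)f^s+\theta_sg^s$ with $\theta_s=(s-a)/(b-a)$. Then $z\ge|X|$, with equality at both ends of the block. Moreover,

$$
z^s-Hz^{s-1}=(1-\theta_s)(f^s-Hf^{s-1})+\theta_s(g^s-Hg^{s-1})+\frac{H(g^{s-1}-f^{s-1})}{b-a}.
$$

The control of $z$ on the block thus has norm at most $(1+1+6)\sqrt W$. After the last observation we use the forward majorant alone. The pieces form a trajectory $z\ge|X|$ with the same observation cost as $X$, and

$$
\|\mathcal Az\|^2\le64\Bigl(\|U\|^2+\sum_{j=1}^m\mathcal E(X^{s_j})\Bigr).
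$$

It remains to bound the sum. By (11) with $a=0$, each term is at most $\|U\|^2$. Alternatively, split $X$ on each block into its free and forced parts and apply (11) to the forced part. This gives

$$
\mathcal E(X^{s_j})^{1/2}\le\rho\,\mathcal E(X^{s_{j-1}})^{1/2}+\Bigl(\sum_{s_{j-1}<s\le s_j}\|U^s\|^2\Bigr)^{1/2}.
$$

For $\rho<1$, Young's convolution inequality bounds the sum by $(1-\rho)^{-2}\|U\|^2$. Hence $\Gamma\le64(1+\min\{m,(1-\rho)^{-2}\})$, and Theorem 1.2 applies. ∎

For terminal observation on an arbitrary set, the bound is an absolute constant. For repeated observations, suppose that $L\succeq\gamma I$ with $0<\tau\gamma\le1$ and that $\tau(s_j-s_{j-1})\ge\Delta$ for all $j$. Then $\rho\le2^{-\gamma\Delta}$ in both examples above. The bound then depends only on $\gamma\Delta$, and is uniform in the mesh, the horizon, the sensors and $\alpha$.

## Appendix A. Supplementary proofs

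We fix $\epsilon=10^{-4}$ and $b=1+\epsilon$. Trace-power potentials and Gaussian sketches are standard tools for packing semidefinite programs; see [5, 6]. The ingredient specific to our problem is the descent step. It replaces the constraint in (2) by a smooth penalty, and the nonlinear equation of Proposition 3.2 by one linear solve.

### A.1. A descent step

**Lemma A.1.** *Let $p\in\mathcal F$, $k=\chi p$, $\xi\ge0$ and $E=\|k\xi\|>0$. Suppose that $x\in\mathcal Z$ satisfies*

$$
J(x):=q(x)+\epsilon^{-2}\|k(\xi-x)_+\|^2\le E^2/24 .
$$

*Then two solves produce $p'\in\mathcal F$ such that $r=\min\{p'/p,3\}$ satisfies $\langle r,k^2\xi^2\rangle\le0.994\,E^2$.*

*Proof.* We first make the trajectory positive. The sign pattern of $\mathcal A$ gives the discrete Kato inequality $\mathcal Ax_-\le|\mathcal Ax|$. Indeed, if $x_i\ge0$, then $(\mathcal Ax_-)_i\le0$. If $x_i<0$, then $(\mathcal Ax_-)_i=(\mathcal Ax_+)_i-(\mathcal Ax)_i\le-(\mathcal Ax)_i$. Define

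$$
z=x+\mathcal A_k^{-1}\bigl(|\mathcal Ax|+kx_-+\theta\chi\bigr)\in\mathcal Z,\qquad\theta=\epsilon E/\|\chi\|.
$$

Then $z\ge x_++\theta\mathcal A_k^{-1}\chi$. This is strictly positive, because $\mathcal A_kz_0\le c\chi$ for some $c>0$. Since $x_-\le(\xi-x)_+$, we have $\|kx_-\|\le\epsilon E$. Admissibility of $k$ now gives

$$
\sqrt{q(z)}\le2\sqrt{q(x)}+2\epsilon E\le0.409\,E.
$$

Next, put $u=\mathcal Az$, $w=k\xi+|u|$ and $\theta'=\epsilon E^2/\langle\mathbf 1,z\rangle$. The vector $k'=(u+2w)/z$ is a gain. Solve

$$
\mathcal A_{k'}^\top\lambda=Qz+w^2/z+\theta'\mathbf 1, \tag{12}
$$

and set $p'=\lambda/z>0$. By (6),

$$
\mathcal R(p')z=(\chi\lambda-w)^2/z+\theta'\mathbf 1\ge0,
$$

so $p'\in\mathcal F$. Pairing (12) with $z$ and using $u+w\ge k\xi$ yields

$$
2\langle\lambda,k\xi\rangle\le z^\top Qz+\|w\|^2+\epsilon E^2\le\bigl(E+\sqrt{q(z)}\bigr)^2+\epsilon E^2\le1.986\,E^2 .
$$

Finally, $\xi\le z+(\xi-x)_+$ and $rkz\le\lambda$. Therefore

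$$
\langle r,k^2\xi^2\rangle\le\langle\lambda,k\xi\rangle+3E\,\|k(\xi-x)_+\|\le(0.993+3\epsilon)E^2 .\qquad∎
$$

### A.2. Proof of Proposition 3.6

**A fixed approximate isometry.** Let $k^0$ be the input gain. For $v\in\mathcal U$, put $Sv=\mathcal A_{k^0}^{-1}v$ and $Fv=(\mathcal ASv,\alpha^{-1/2}\mathcal CSv)$, so that $\|Fv\|^2=q(Sv)$. By (4), the spectrum of $F^\top F$ lies in $[1/(4\Lambda),1]$. Chebyshev iteration provides a polynomial $\pi$ of degree $O(\sqrt\Lambda)$ with $b^{-1/2}\le s\pi(s)\le1$ on this interval. Set

$$
V=S\,\pi(F^\top F)F^\top .
$$

Applying $V$ or $V^\top$ costs $O(\sqrt\Lambda)$ solves. The singular value decomposition of $F$ shows that $q(Vg)\le\|g\|^2$ for all $g$. It also shows that each $x\in\mathcal Z$ equals $Vg$ for some $g$ with $\|g\|^2\le b\,q(x)$. We keep $V$ fixed during the iteration.

**The potential.** Let $\ell=O(\log2n)$ be the least odd integer $\ell\ge3$ with $n^{1/\ell}\le b$. For the current $p\in\mathcal F$ and $k=\chi p$, define

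$$
M=V^\top\operatorname{diag}(k^2)V,\qquad\Phi=\operatorname{tr}M^\ell,\qquad X=VM^{(\ell-1)/2}.
$$

The matrix $M$ has rank at most $n$, and $\mu(k)/b\le\|M\|\le\mu(k)$. With Hölder's inequality, we obtain

$$
\mu(k)/b\le\Phi^{1/\ell}\le b\,\mu(k),\qquad\bigl\|k|X|\bigr\|^2=\Phi,\qquad q(X)\le\operatorname{tr}M^{\ell-1}\le b\,\Phi^{1-1/\ell}. \tag{13}
$$

**One pass.** A pass consists of three steps.

1. Let $\xi^2$ be the mean of $(Xg)^2$ over $O(\log(2n/\delta'))$ fresh standard Gaussian vectors $g$, with $\xi\ge0$. Put $E=\|k\xi\|$ and $\Lambda'=\max\{1,b^2E^{2/\ell}\}$. If $\Lambda'=1$, return $(p,\Lambda')$.
2. Compute $x\in\mathcal Z$ with $J(x)\le b\min_{\mathcal Z}J$, where $J$ is as in Lemma A.1. If $J(x)>E^2/24$, return $(p,\Lambda')$.
3. Take $p'$ from Lemma A.1 and replace $p$ by $p^+=\bigl((1-\eta)/p+\eta/p'\bigr)^{-1}$, where $\eta=\epsilon/\ell$.

By Lemma 3.1, $p^+\in\mathcal F$. We say that the pass succeeds if $|X|^2/b\le\xi^2\le b|X|^2$. Each entry $(Xg)_i$ is a centred Gaussian with variance $|X|_i^2$. The chi-squared tail bound and a union bound therefore give success with probability at least $1-\delta'$. Step 1 costs $O(\sqrt\Lambda\,\ell\log(2n/\delta'))$ solves. From now on, assume that all passes succeed.

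**Decrease of the potential.** The harmonic mean is at most the arithmetic mean, and $p^+\le p/(1-\eta)\le(1+2\eta)p$. Hence $p^+/p\le1+\eta(r-1)$, and

$$
(k^+)^2\le(1+\beta)k^2,\qquad\beta=2\eta(r-1)+4\eta^2,\qquad|\beta|\le5\eta .
$$

Thus $M^+\preceq M+W$, where $W=V^\top\operatorname{diag}(\beta k^2)V$ satisfies $-5\eta M\preceq W\preceq5\eta M$. In an eigenbasis of $W$ we have $|W_{ii}|\le5\eta M_{ii}$ and $\sum_i(M_{ii})^\ell\le\Phi$. The Schatten $\ell$-norm of $W$ is therefore at most $5\eta\Phi^{1/\ell}$.

Expand $\operatorname{tr}(M+W)^\ell$. By Hölder's inequality for Schatten norms, the terms with at least two factors $W$ contribute at most

$$
\sum_{j\ge2}\binom\ell j(5\eta)^j\,\Phi\le25\epsilon^2\Phi.
$$

Lemma A.1 gives $\langle r,k^2|X|^2\rangle\le0.994\,b^2\Phi\le0.995\,\Phi$. The linear term is therefore

$$
\ell\operatorname{tr}(M^{\ell-1}W)=\ell\,\langle\beta,k^2|X|^2\rangle\le(-0.01\epsilon+4\epsilon^2)\Phi .
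$$

Altogether, $\Phi^+\le(1-7\cdot10^{-7})\Phi$. In particular, (13) gives $\Phi^{1/\ell}\le b\Lambda$ and $\mu(k)\le b^2\Lambda$ throughout the iteration.

**Cost of step 2.** By (4), the convex function $v\mapsto J(\mathcal A_k^{-1}v)$ on $\mathcal U$ has a Lipschitz gradient with constant $L_0=2+8\epsilon^{-2}$. Each gradient costs two solves. Again by (4), its minimizer $v_*$ satisfies

$$
\|v_*\|^2\le\bigl(1+\sqrt{\mu(k)}\bigr)^2\min J\le5\Lambda\min J .
$$

After $j$ steps from $v=0$, Nesterov's method [8] has objective error at most $4L_0\|v_*\|^2/j^2$. A fixed number $O(\sqrt\Lambda)$ of steps therefore suffices.

**The output.** In every pass, (13) gives

$$
\mu(k)\le b^2E^{2/\ell}\le b^3\Phi^{1/\ell}\le b^4\Lambda. \tag{14}
$$

Hence $\max\{1,\mu(k)\}\le\Lambda'\le\frac32\Lambda$. If the iteration stops in step 1, then $\Lambda'=1\le25\Gamma$.

Suppose that it stops in step 2. By (2), there is a trajectory $z\ge\sqrt b\,|X|\ge\xi$ with $J(z)=q(z)\le b\Gamma q(X)$. With (13), we obtain

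$$
\frac{\Phi}{24b}\le\frac{E^2}{24}<b\min J\le b^3\,\Gamma\,\Phi^{1-1/\ell}.
$$

Thus $\Phi^{1/\ell}\le24b^4\Gamma$, and (14) gives $\Lambda'\le24b^7\Gamma\le25\Gamma$.

**Number of passes.** Whenever step 3 is reached, (14) gives $\Phi^{1/\ell}>b^{-3}$. Since $\Phi$ decreases geometrically, the iteration stops. Let $\Lambda'$ be the returned value. By (14) and the monotonicity of $\Phi$, every pass that reaches step 3 has

$$
b^{-3}\Lambda'\le\Phi^{1/\ell}\le b\Lambda.
$$

The number of passes is therefore $O(\ell\log(2\Lambda/\Lambda'))$. ∎
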